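# Marginal-Weighted Analytic Bound: Sharp KL Inequalities for Sparse Gumbel Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with a Gumbel relaxation needs an upper bound on the Kullback-Leibler divergence (KLD) between the relaxed posterior and prior. The categorical KLD that is often substituted is not such a bound, while the standard analytic bounds charge for every coordinate, including those that a sample almost never uses. We prove a bound that weights each coordinate by its marginal probability. It covers any family of equal-size subsets, relaxed by a separable strictly convex regularizer, with a common temperature $\lambda$ for the prior and posterior. For every such family with at least two members, the optimal constant in the bound is exactly $e^{w\lambda\delta}$. Here $w$ is the largest number of elements exchanged along an edge of the family's polytope, and $\delta$ is the margin of the regularizer, which is infinite for softmax. For a categorical variable, it follows that $\beta$ times the categorical KLD gives an evidence lower bound for all logits and decoders if and only if $\beta\ge e^{\lambda\delta}$. For Euclidean relaxations of polytopes in standard form, such as permutations, we prove a second bound that does not involve $w$. Both bounds follow from a log-convexity theorem for increasing events of independent exponential variables.

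## 1 Introduction

The Gumbel-softmax relaxation [2, 3] makes categorical latent variables trainable by back-propagation, but it complicates the KLD term of the evidence lower bound (ELBo). A common shortcut is to use the KLD of the underlying categorical distributions, possibly with a weight $\beta$ [2, 5]. The resulting objective need not bound the evidence [3], and the same difficulty arises for recent relaxations [6].

Oh, Um and Kang [1] addressed this problem with ReCAB, a closed-form upper bound on the relaxed KLD. However, the relaxed KLD is itself large. By Chow's formula for the Fisher information [4], near uniform logits on $n$ categories it is about $n^2/(n+1)$ times the categorical KLD. This holds at every common temperature, because a softmax sample retains all differences between the perturbed logits.

The difficulty is greater for subsets, trees and permutations. These are sampled by perturb-and-MAP [7] and relaxed by a regularized linear program [8, 9], and in general neither the discrete nor the relaxed distribution has a known tractable density. Mena et al. [8] and Paulus et al. [9, Appendix D.4] therefore use the KLD between the full vectors of perturbed logits. For a permutation of $N$ objects, this charges for $N^2$ coordinates although the sample uses $N$.

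Sparse relaxations [10, 11, 12] discard most coordinates, so their KLD should be smaller. Farinhas et al. [13] developed the entropy and KLD of such distributions and obtained formulas in special cases. For unrelaxed samples, Struminsky et al. [14] computed the likelihood of the execution trace of certain recursive algorithms, and noted that their method does not cover the Hungarian algorithm. To our knowledge, no KLD bound that exploits sparsity was available for general structures.

In this work, we prove such a bound, and we determine its optimal constant and exponent for every family of equal-size subsets (Theorem 1). The theorem assumes a separable regularizer and equal temperatures. The structure enters only through its marginals and the edges of its polytope. Long edges make this bound weak, so we give a second bound for Euclidean relaxations of polytopes in standard form (Theorem 5). For permutations of $N$ objects near uniform logits, it exceeds the discrete KLD by a factor of at most $2+\lambda+o(1)$, compared with $(1+o(1))N$ for the conventional bound. For categorical variables, we also give a closed form at unequal temperatures, which interpolates between the categorical KLD and ReCAB, the latter up to a logit-independent constant (Theorem 6).

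Section 2 fixes the setting. Section 3 states the bounds and outlines their derivation, Section 4 applies them, and Section 5 concludes. The remaining proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Relaxation of structured random variables

Let $\mathcal Y\subset\{0,1\}^n$ contain at least two vectors, each with exactly $k$ ones. We identify these vectors with subsets of $\{1,\dots,n\}$ and write $\mathcal P$ for their convex hull. Given $\alpha\in(0,\infty)^n$ and independent standard Gumbel variables $g_i$, the discrete sample and its marginals are

$$Y=\arg\max_{y\in\mathcal Y}\langle\log\alpha+g,\,y\rangle,\qquad \pi_i=\Pr(Y_i=1).$$

Let $h:[0,1]\to\mathbb R$ be continuous, strictly convex, and differentiable on $(0,1)$. The relaxation is

$$z(u)=\arg\max_{z\in\mathcal P}\Big(\langle u,z\rangle-\sum_i h(z_i)\Big).\tag{1}$$

Following [12], we call $\delta=h'(1^-)-h'(0^+)\in(0,\infty]$ the *margin*. The choice $h(t)=t\log t$ gives softmax and Sinkhorn scaling, with $\delta=\infty$. The *Euclidean relaxation* $h(t)=t^2/2$ gives sparsemax and SparseMAP [10, 11], with $\delta=1$.

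The *width* of $\mathcal Y$ is

$$w=\max\{|y'\setminus y|:\ y,y'\text{ are adjacent vertices of }\mathcal P\}\le k.$$

The width is $1$ exactly when $\mathcal Y$ is the set of bases of a matroid [15]. This includes categorical variables, $k$-subsets and spanning trees.

### 2.2 Variational objective

The posterior $q$ is the law of $z((\log\alpha+g)/\lambda)$, and the prior $p$ is the law of $z((\log a+g)/l)$. As in [1], $\lambda,l>0$ are the temperatures. A penalty $R$ is *valid* if every decoder satisfies

$$\mathbb E_q[\log p_\theta(x|z)]-R\le\log\mathbb E_p[p_\theta(x|z)].$$

We use the data-processing inequality, the joint lower semicontinuity of the KLD under weak convergence, and the Donsker-Varadhan formula [16]

$$D_{KL}(q\|p)=\sup_f\big(\mathbb E_qf-\log\mathbb E_pe^f\big),$$

where $f$ ranges over bounded continuous functions. Up to a constant, each such $f$ is the log-likelihood of a binary observation. Hence $R$ is valid if and only if $R\ge D_{KL}(q\|p)$.

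Put $\varphi(t)=t-1-\log t$. When $l=\lambda$, the two conventional penalties are

$$D_{noise}=\sum_i\varphi(a_i/\alpha_i),\qquad D_{CA}=\sum_i\alpha_i\,\varphi(a_i/\alpha_i).\tag{2}$$

The first is the KLD between the perturbed logits and is always valid. The second is the categorical KLD, for which $\alpha$ and $a$ are normalized to sum to one.

## 3 Marginal-Weighted Analytic Bound

### 3.1 The bound for general structures

For $v>0$, define

$$D_v=\min_{C>0}\frac1v\sum_i\pi_i\,\varphi\big((Ca_i/\alpha_i)^v\big)
=\frac kv\log\Big(\frac1k\sum_i\pi_i\Big(\frac{a_i}{\alpha_i}\Big)^{v}\Big)-\sum_i\pi_i\log\frac{a_i}{\alpha_i}.\tag{3}$$

For a categorical variable, $D_1=D_{CA}$.

**Theorem 1.** *Fix $\mathcal Y$ and $h$ as in Section 2.1, and let $l=\lambda$.*

*(a) If $\delta<\infty$, then for all $\alpha$ and $a$,*

$$D_{KL}(q\|p)\le e^{w\lambda\delta}D_w.\tag{4}$$

*(b) For this $\mathcal Y$, $h$ and $\lambda$, no smaller constant works for all $\alpha$ and $a$. If $\delta=\infty$, no finite constant works.*

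*(c) If $D_w$ is replaced by $D_v$ with $v<w$, no finite constant works.*

As $\lambda\to0$, the relaxed samples converge almost surely to the discrete ones. By lower semicontinuity, $D_w$ therefore also bounds the KLD between the two perturb-and-MAP distributions. Parts (a) and (c) further show that, for finite $\delta$, a multiple of $D_1$ is valid for all logits exactly when $\mathcal Y$ is the set of bases of a matroid.

#### 3.1.1 Derivation of the bound

Change variables to $T_i=\alpha_ie^{-\lambda u_i}$. Under the posterior, the $T_i$ are independent standard exponentials. Under the prior they are independent, with $\Pr(T_i>t)=\exp(-a_i\alpha_i^{-r}t^r)$ for $r=l/\lambda$. Their prior hazard rates are thus

$$\rho_i(t)=r\,a_i\alpha_i^{-r}\,t^{r-1}.\tag{5}$$

A sparse sample depends on the values of a few $T_i$, and on the event that the others are large enough not to matter. The following definition describes that event.

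**Definition.** A subset of a positive orthant is *increasing* if it is closed under increasing any coordinate. It is *$w$-local* if it is a finite intersection of increasing Borel sets, each depending on at most $w$ coordinates. A Borel map $S$ from $(0,\infty)^n$ to subsets of $\{1,\dots,n\}$ is a *$w$-local selection* if every nonempty fiber

$$F(I,t_I)=\{t_{I^c}:S(t_I,t_{I^c})=I\}$$

is $w$-local. Its *record* is $W=(S(T),T_{S(T)})$.

**Theorem 2.** *Under $Q$, let the $T_i$ be independent standard exponentials. Under $P$, let them be independent random variables in $(0,\infty)$ with positive hazard rates $\rho_i$. For every integer $w\ge1$ and every $w$-local selection, the laws of the record satisfy*

$$D_{KL}(Q_W\|P_W)\le\frac1w\,\mathbb E_Q\sum_{i\in S}\varphi\big(\rho_i(T_i)^w\big).$$

*Equality holds if $w=1$ and the $\rho_i$ are constant.*

Only selected coordinates appear on the right. The density of $W$ also contains the probability of a fiber, which is a high-dimensional integral with no evident formula. We control it by the following convexity property.

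**Lemma 3.** *Let $F$ be nonempty and $w$-local, and let $E_i$ be independent exponentials with rates $b_i^{1/w}$. Then $b\mapsto\log\Pr(E\in F)$ is convex on the positive orthant.*

The lemma lets us replace the log-probability of the fiber by its tangent at the posterior. The slope of this tangent is also unknown. Its expectation, however, is determined by the fact that a score function has mean zero, and this gives Theorem 2. The link with the polytope is as follows.

**Lemma 4.** *Let $\delta<\infty$.*

*(a) $S=\operatorname{supp}z(u)$ is a $w$-local selection, where $w$ is the width of $\mathcal Y$, and $z(u)$ is a function of its record.*

*(b) Under the posterior, $\Pr(i\in S)\le e^{w\lambda\delta}\pi_i$ for every $i$.*

*Proof of Theorem 1(a).* For $l=\lambda$, Eq. (5) gives $\rho_i=a_i/\alpha_i$. Data processing, Theorem 2 and Lemma 4 give

$$D_{KL}(q\|p)\le\frac{e^{w\lambda\delta}}{w}\sum_i\pi_i\,\varphi\big((a_i/\alpha_i)^w\big).\tag{6}$$

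Replacing $a$ by $Ca$ does not change $p$, since the coordinate sum is constant on $\mathcal P$. Minimizing over $C$ gives Eq. (4). ∎

#### 3.1.2 Comparison with conventional approaches

The weights in $D_{noise}$ sum to $n$, whereas the marginals sum to $k$. For general structures, the marginals are not available in closed form. However, Eq. (6) is linear in $\pi$, so replacing $\pi$ by one sample $Y$ gives an unbiased estimate of the bound. Maximizing over $\pi\in\mathcal P$ gives a larger, deterministic bound with one call to the discrete solver.

The sharpness in Theorem 1 is a worst-case statement over logits. At particular logits, especially when $w$ is large, Eq. (4) can exceed $D_{noise}$. The minimum of the two is also valid.

The case $w=1$ of Theorem 2 is essentially the likelihood calculation for a Poisson process observed on a stopping set; see Zuyev [17]. Dewan and Muirhead [18] use related entropy bounds for coordinates revealed by a decision tree. The new step is $w>1$, where conditioning on the record makes the unselected coordinates dependent. The variance estimate behind Lemma 3 is in the spirit of Ginibre's inequality [19], and its counting step resembles the sensitivity bound for formulas of bounded width [20].

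### 3.2 Polytopes in standard form

Permutations of $N$ objects have width $N$, so Theorem 1(c) rules out a small exponent with the weights $\pi_i$. We can recover exponent one by also charging for the coordinates that determine a dual solution.

Suppose that $\mathcal P=\{z\ge0:Bz=f\}$ and $h(t)=t^2/2$. The optimality conditions for Eq. (1) are $Bz=f$ and $z=(u-B^\top\eta)_+$ for some multiplier $\eta$. Let $\eta(u)$ be the multiplier of least Euclidean norm. Under the posterior, define

$$s_i=\Pr\big(u_i\ge(B^\top\eta(u))_i\big).$$

**Theorem 5.** *In this setting, with $l=\lambda$, all $\alpha$ and $a$ satisfy*

$$D_{KL}(q\|p)\le D_{dual}:=\sum_is_i\,\varphi(a_i/\alpha_i),\qquad\sum_is_i\le\operatorname{rank}B+\lambda k.$$

Since $s_i\le1$, this bound never exceeds $D_{noise}$. It covers perfect matchings in bipartite graphs and source-to-sink paths in layered directed graphs.

### 3.3 Closed form for categorical variables

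On the simplex, the expectation in Theorem 2 can be evaluated at any pair of temperatures. We allow a wider class of output maps than Eq. (1), and define $q$ and $p$ from the output map as before.

**Theorem 6.** *Let $\delta\in(0,\infty]$, and let $z(u)$ be any Borel function of the truncated gaps $\max(u_i-\max_ju_j,-\delta)$, $1\le i\le n$. This includes Eq. (1) on the simplex with margin $\delta$. Normalize $\sum_i\alpha_i=1$, and put $\beta=e^{\lambda\delta}$, $r=l/\lambda$,*

$$s_i=\frac{\beta\alpha_i}{1+(\beta-1)\alpha_i},\qquad m=\sum_is_i,\qquad A_i=\log a_i-r\log\alpha_i+(r-1)\log s_i,$$

*with $s_i=1$ if $\delta=\infty$. Then, with $\gamma$ the Euler-Mascheroni constant,*

$$D_{KL}(q\|p)\le m\log\Big(\frac1m\sum_is_ie^{A_i}\Big)-\sum_is_iA_i+m\big(\log\Gamma(r)+\gamma(r-1)\big).\tag{7}$$

*If $r=1$ and $\delta<\infty$, the right side is at most $\beta D_{CA}$.*

For $r=1$ and $\beta\to1$, the bound tends to $D_{CA}$. For $\beta=\infty$, comparison with the formula in [1] shows that it equals

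$$D_{ReCAB}-\log r-n\big(\log n-\psi(n)\big),$$

where $\psi$ is the digamma function. Up to this logit-independent constant, the two analytic penalties compared in [1] are the endpoints of one family of bounds.

## 4 Examples and Results

Table 1 compares the total weight placed on the terms $\varphi(a_i/\alpha_i)$.

*Table 1: Total weights for the Euclidean relaxation with $l=\lambda$. The entries hold for all logits.*

| Structure | $D_{noise}$ | Proposed bound | Source |
|---|---|---|---|
| One of $n$ categories | $n$ | $e^\lambda$ | Eq. (6) |
| $k$ of $n$ items | $n$ | $ke^\lambda$ | Eq. (6) |
| Spanning tree of $K_N$ | $N(N-1)/2$ | $(N-1)e^\lambda$ | Eq. (6) |
| Permutation of $N$ objects | $N^2$ | at most $2N-1+\lambda N$ | Theorem 5 |

### 4.1 Validity of the categorical objective

**Corollary 7.** *Consider Eq. (1) on the simplex with $l=\lambda$. For a finite weight $\beta$, the penalty $\beta D_{CA}$ is valid for all logits if and only if $\beta\ge e^{\lambda\delta}$. If $\delta<\infty$, then*

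$$D_{CA}\le D_{KL}(q\|p)\le e^{\lambda\delta}D_{CA}.$$

*Proof.* Everything except the lower bound follows from Theorem 1 and Section 2.2. If $u_i>u_j$ and $z_j>0$, optimality gives $h'(z_i)-h'(z_j)\ge u_i-u_j$, so $z_i>z_j$. Thus $z$ determines $Y$ almost surely, and data processing applies. ∎

For sparsemax at $\lambda=0.1$, the relaxed KLD is therefore within 11% of the categorical KLD, for all logits and any number of categories. For softmax, no weight is valid for all logits. A Lipschitz decoder, however, can make little use of very small coordinates.

**Corollary 8.** *Let $q$ and $p$ be Gumbel-softmax distributions with $l=\lambda$, and let $z\mapsto\log p_\theta(x|z)$ be $L$-Lipschitz in the $\ell_1$ norm. For every $\beta>1$,*

$$\log\mathbb E_p[p_\theta(x|z)]\ge\mathbb E_q[\log p_\theta(x|z)]-\beta D_{CA}-4Ln\beta^{-1/\lambda}.$$

*Proof.* Put $\delta=(\log\beta)/\lambda$, and let $\tilde z$ be the softmax restricted to $\{i:u_i>\max_ju_j-\delta\}$. Then $\|z-\tilde z\|_1\le2ne^{-\delta}$. By Theorem 6, $\beta D_{CA}$ is valid for $\tilde z$. Replacing $\tilde z$ by $z$ changes each side of that inequality by at most $2Lne^{-\delta}$. ∎

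At the final training settings of [5], namely $n=8192$, $\lambda=1/16$ and $\beta=6.6$, the error term for one latent variable is below $3\times10^{-9}L$.

### 4.2 Latent permutations

Let $\mathcal Y$ be the $N\times N$ permutation matrices, with $B$ listing all row and column sums. Let $D_{disc}$ be the KLD between the discrete posterior and prior.

**Proposition 9.** *Let $\alpha\equiv1$ and $\log a=\varepsilon c$, where $c\ne0$ has zero row and column sums. There are numbers $\kappa_N$, depending only on $N$ and satisfying $\kappa_N/N\to1$, such that*

$$\lim_{\varepsilon\to0}\frac{D_{noise}}{D_{disc}}=\kappa_N,\qquad\lim_{\varepsilon\to0}\frac{D_{dual}}{D_{disc}}\le(2+\lambda)\frac{\kappa_N}N.$$

The condition on $c$ removes row and column shifts, which do not affect the distributions. This comparison is local. We do not claim a constant-factor approximation of $D_{disc}$ at arbitrary logits.

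## 5 Conclusion

For any family of equal-size subsets, a separable regularizer with finite margin gives a Gumbel relaxation whose KLD at equal temperatures is controlled by the discrete marginals. The edges of the polytope and the margin determine the optimal constant and exponent. For categorical variables, this identifies exactly which weights turn the categorical objective into an ELBo. For Euclidean relaxations in standard form, a dual solution gives a bound whose total weight is at most $\operatorname{rank}B+\lambda k$. These results concern the validity and size of the penalties; we have not evaluated their effect on trained models.

## References

[1] S. Oh, S. Um, H.-G. Kang. ReCAB-VAE: Gumbel-softmax variational inference based on analytic divergence. arXiv:2205.04104, 2022.

[2] E. Jang, S. Gu, B. Poole. Categorical reparameterization with Gumbel-softmax. *ICLR*, 2017.

[3] C. J. Maddison, A. Mnih, Y. W. Teh. The Concrete distribution: a continuous relaxation of discrete random variables. *ICLR*, 2017.

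[4] D. D. K. Chow. Properties of the Concrete distribution. arXiv:2211.01306, 2022.

[5] A. Ramesh et al. Zero-shot text-to-image generation. *ICML*, 2021.

[6] S. Gourevitch, A. Durmus, E. Moulines, J. Olsson, Y. Janati. Categorical reparameterization with denoising diffusion models. arXiv:2601.00781, 2026.

[7] G. Papandreou, A. L. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.

[8] G. Mena, D. Belanger, S. Linderman, J. Snoek. Learning latent permutations with Gumbel-Sinkhorn networks. *ICLR*, 2018.

[9] M. B. Paulus, D. Choi, D. Tarlow, A. Krause, C. J. Maddison. Gradient estimation with stochastic softmax tricks. *NeurIPS*, 2020.

[10] A. F. T. Martins, R. F. Astudillo. From softmax to sparsemax. *ICML*, 2016.

[11] V. Niculae, A. F. T. Martins, M. Blondel, C. Cardie. SparseMAP: differentiable sparse structured inference. *ICML*, 2018.

[12] M. Blondel, A. F. T. Martins, V. Niculae. Learning with Fenchel-Young losses. *JMLR* 21, 2020.

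[13] A. Farinhas, W. Aziz, V. Niculae, A. F. T. Martins. Sparse communication via mixed distributions. *ICLR*, 2022.

[14] K. Struminsky, A. Gadetsky, D. Rakitin, D. Karpushkin, D. Vetrov. Leveraging recursive Gumbel-max trick for approximate inference in combinatorial spaces. *NeurIPS*, 2021.

[15] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.* 63, 1987.

[16] P. Dupuis, R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*, Section 1.4. Wiley, 1997.

[17] S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Adv. Appl. Probab.* 31, 1999.

[18] V. Dewan, S. Muirhead. Upper bounds on the one-arm exponent for dependent percolation models. arXiv:2102.12123, 2021.

[19] J. Ginibre. Rigorous lower bound on the compressibility of a classical system. *Phys. Lett. A* 24, 1967.

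[20] R. B. Boppana. The average sensitivity of bounded-depth circuits. *Inform. Process. Lett.* 63, 1997.

[21] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.

[22] W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 1951.

# Supplementary Material

## A Detailed Derivation of the Bound

### A.1 Proof of Lemma 3

A nonempty increasing set has positive probability. Write the rates as $e^{\theta_i}$, so that $b_i=e^{w\theta_i}$, and put $\Phi=-\log\Pr(E\in F)$. This is a smooth function of the rates.

Fix $\theta$, and let $V$ have the law of $(e^{\theta_i}E_i)_i$ given $E\in F$. Thus $V$ consists of independent standard exponentials conditioned on a $w$-local set $F'$. Differentiation under the integral gives

$$\partial_{\theta_i}\Phi=\mathbb EV_i-1,\qquad\partial_{\theta_i}\partial_{\theta_j}\Phi=\mathbf 1_{i=j}\,\mathbb EV_i-\operatorname{Cov}(V_i,V_j).$$

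By the chain rule,

$$w^2b_ib_j\,\partial_{b_i}\partial_{b_j}\Phi=\partial_{\theta_i}\partial_{\theta_j}\Phi-w\mathbf 1_{i=j}\,\partial_{\theta_i}\Phi.$$

Concavity of $\Phi$ in $b$ therefore follows if, for every real vector $c$,

$$\operatorname{Var}\langle c,V\rangle\ge\sum_ic_i^2\big(1-(w-1)(\mathbb EV_i-1)\big).\tag{s.1}$$

**Thresholds and residuals.** For $v\in F'$, let

$$\tau_i(v)=\inf\{t>0:(t,v_{-i})\in F'\}.$$

This threshold lies in $[0,v_i]$, does not depend on $v_i$, and is nonincreasing in the other coordinates. By memorylessness, $R_i=V_i-\tau_i(V)$ is a standard exponential independent of $V_{-i}$. Hence

$$\mathbb EV_i-1=\mathbb E\tau_i,\qquad\operatorname{Cov}(R_i,V_j)=\mathbf 1_{i=j}.\tag{s.2}$$

**Covariances of the residuals.** For $i\ne j$, put $K_{ij}=\operatorname{Cov}(R_i,R_j)$. By Eq. (s.2), $K_{ij}=\mathbb E\tau_j-\mathbb E[R_i\tau_j]$. Weighting the density $e^{-t}$ by $t$ gives the density of a sum of two independent standard exponentials. With an independent standard exponential $\xi$ and the $i$-th basis vector $e_i$, we obtain

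$$K_{ij}=\mathbb E\big[\tau_j(V)-\tau_j(V+\xi e_i)\big]\ge0.\tag{s.3}$$

Write $F'$ as a finite intersection of increasing sets that each involve at most $w$ coordinates. Then $\tau_j$ is the maximum of the corresponding thresholds. If $\tau_j(V)=0$, all differences in Eq. (s.3) vanish. Otherwise, the maximum is attained by a set involving $j$ and at most $w-1$ other coordinates. Increasing any coordinate outside these leaves that set's threshold unchanged, and hence leaves $\tau_j$ unchanged. Thus at most $w-1$ of the differences are nonzero, and each is at most $\tau_j(V)$. It follows that

$$\sum_{i:\,i\ne j}K_{ij}\le(w-1)\mathbb E\tau_j.$$

**Resulting variance bound.** The $K_{ij}$ are symmetric and nonnegative, so $2c_ic_j\le c_i^2+c_j^2$ gives

$$\operatorname{Var}\langle c,R\rangle\le\sum_jc_j^2\big(1+(w-1)\mathbb E\tau_j\big).$$

By Eq. (s.2),

$$0\le\operatorname{Var}\langle c,V-R\rangle=\operatorname{Var}\langle c,V\rangle-2\|c\|^2+\operatorname{Var}\langle c,R\rangle.$$

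These two inequalities prove Eq. (s.1). ∎

### A.2 Proof of Theorem 2

**Hazards with finitely many values.** For each $i$, fix a finite Borel partition $(\Lambda_{ij})_j$ of $(0,\infty)$. Let $P_b$ be the product law under which $T_i$ has hazard $b_{ij}^{1/w}$ on $\Lambda_{ij}$. Then $P_{\mathbf 1}=Q$.

Use as reference measure the sum, over all $I$, of Lebesgue measure in $t_I$. The log-density of the record at $(I,t_I)$ is

$$\ell(b)=\frac1w\sum_{i\in I}\log b_{i,j(i)}+\log P_b(T\in H),\qquad H=\prod_{i\in I}(t_i,\infty)\times F(I,t_I),\tag{s.4}$$

where $t_i\in\Lambda_{i,j(i)}$. Only nonempty fibers occur, and for these $H$ is $w$-local.

We claim that $\log P_b(T\in H)$ is convex in $b$. Let $L_{ij}(t)$ be the Lebesgue measure of $\Lambda_{ij}\cap(0,t]$. Take independent exponentials $E_{ij}$ with rates $b_{ij}^{1/w}$, and put

$$T_{ij}=\inf\{t:L_{ij}(t)\ge E_{ij}\}\in(0,\infty].$$

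Each $T_{ij}$ is nondecreasing in $E_{ij}$. The variables $T_i=\min_jT_{ij}$ are finite and have joint law $P_b$, because

$$\Pr(T_i>t)=\exp\Big(-\sum_jb_{ij}^{1/w}L_{ij}(t)\Big).$$

Consider an increasing condition on $(T_i)_{i\in J}$ with $|J|\le w$, extended to infinite coordinates by upward closure. It holds if and only if it holds for $(T_{i,j_i})_{i\in J}$ for every choice of indices $(j_i)$. Thus $\{T\in H\}$ is $w$-local in the variables $E_{ij}$, and Lemma 3 proves the claim.

Bounding the convex term of Eq. (s.4) below by its tangent at $\mathbf 1$ gives

$$\ell(\mathbf 1)-\ell(b)\le\frac1w\sum_{i\in I}\varphi(b_{i,j(i)})-\langle\nabla\ell(\mathbf 1),b-\mathbf 1\rangle.\tag{s.5}$$

Since $\sum_jL_{ij}(t)=t$, we may differentiate under the integral defining the density of $W$. This gives

$$\partial_{b_{ij}}\ell(\mathbf 1)=\frac1w\,\mathbb E_Q\big[\mathbf 1\{T_i\in\Lambda_{ij}\}-L_{ij}(T_i)\mid W\big].$$

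This variable is integrable. Its mean is zero, since both terms inside have expectation $\int_{\Lambda_{ij}}e^{-t}dt$. Taking expectations in Eq. (s.5) proves the bound.

If $w=1$, then $H$ is a product of half-lines. Its log-probability is linear in $b$, so equality holds.

**General hazards.** Choose Borel functions $\rho_i^{(m)}$ with finitely many values that lie between $1$ and $\rho_i$ and converge pointwise to $\rho_i$. They are dominated by $1+\rho_i$, so the cumulative hazards and the densities converge pointwise. By Scheffé's lemma, the corresponding laws of $T$, and hence of $W$, converge in total variation. Moreover,

$$\varphi\big((\rho_i^{(m)})^w\big)\le\varphi(\rho_i^w).$$

Lower semicontinuity completes the proof. ∎

### A.3 Proof of Lemma 4

Since $\delta<\infty$, the function $h$ is continuously differentiable on $[0,1]$. A point $z\in\mathcal P$ solves Eq. (1) if and only if it maximizes $\langle u-h'(z),\cdot\rangle$ over $\mathcal P$, where $h'$ acts coordinatewise. The same criterion holds on each face.

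**Locality.** Fix $I$ and $u_I$ with a nonempty fiber. Let $z^\circ$ maximize the objective in Eq. (1) over the face

$$\mathcal P_I=\{z\in\mathcal P:z_i=0\text{ for }i\notin I\}.$$

This point depends only on $u_I$. It equals $z(u)$ throughout the fiber, so it has support $I$ and $z(u)$ is a function of the record. Consequently, $S=I$ if and only if $z^\circ$ maximizes $\langle v,\cdot\rangle$ over $\mathcal P$, where $v=u-h'(z^\circ)$.

For every $u_{I^c}$, the point $z^\circ$ maximizes this functional over $\mathcal P_I$. Fix a vertex $y$ of $\mathcal P_I$ with positive weight in a convex decomposition of $z^\circ$. Then $\langle v,y\rangle=\langle v,z^\circ\rangle$. A vertex is optimal exactly when no adjacent vertex is better, so the fiber is described by

$$\langle v,y'-y\rangle\le0\quad\text{for all vertices }y'\text{ of }\mathcal P\text{ adjacent to }y.$$

The coordinates outside $I$ that occur in one such inequality belong to $y'\setminus y$. There are at most $w$ of them, and each has coefficient $+1$. Since $u_i$ decreases with $T_i$, the fiber is $w$-local.

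**Inclusion probabilities.** The claim is immediate if $i$ belongs to all members of $\mathcal Y$ or to none. Otherwise, define the continuous piecewise linear function

$$\Delta(u)=\max_{y\in\mathcal Y:\,y_i=1}\langle u,y\rangle-\max_{y\in\mathcal Y:\,y_i=0}\langle u,y\rangle.$$

Outside finitely many hyperplanes, the maximizers $y^1,y^0$ are unique and $\nabla\Delta=y^1-y^0$. These vertices are adjacent, since they are the only ones maximizing $\langle u-\Delta(u)e_i,\cdot\rangle$. Hence $\nabla\Delta$ has at most $w$ negative entries, each equal to $-1$. Integration along a segment gives

$$\Delta(u-d)\le\Delta(u)+w\delta\qquad\text{for }d\in[0,\delta]^n,$$

first for $u$ outside the hyperplanes, and then for all $u$ by continuity.

Take $d_j=h'(z_j(u))-h'(0)$. Since the coordinate sum is constant on $\mathcal P$, the point $z(u)$ maximizes $\langle u-d,\cdot\rangle$. If $z_i(u)>0$, some maximizing vertex contains $i$. Thus $\Delta(u-d)\ge0$, and so $\Delta(u)\ge-w\delta$.

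Finally, $\Delta(u)-u_i$ does not depend on $u_i$. Given $T_{-i}$, there is therefore a number $t>0$ with

$$\{\Delta>0\}=\{T_i<t\},\qquad\{\Delta\ge-w\delta\}=\{T_i\le e^{w\lambda\delta}t\}.$$

The first event is $\{Y_i=1\}$ up to a null set. The inequality $1-e^{-Ct}\le C(1-e^{-t})$ for $C\ge1$ proves (b). ∎

### A.4 Tightness of the bound

We prove Theorem 1(b) and (c). Suppose that $D_{KL}(q\|p)\le MD_v$ for all logits, with $0\le M<\infty$ and $0<v\le w$.

**Reduction to an edge.** Choose adjacent vertices $y,y'$ such that $J=y'\setminus y$ has $w$ elements. Then $y\setminus y'$ also has $w$ elements. Choose $\zeta$ such that $\langle\zeta,\cdot\rangle$ is maximized over $\mathcal P$ exactly on this edge. For $s,t>0$, set

$$\log\alpha=R\zeta-\frac sw\mathbf 1_J,\qquad\log a=\log\alpha+t\mathbf 1_J.$$

Fix $g$ and let $R\to\infty$. Every limit point of the relaxed sample lies on the edge. Comparison with the other points of the edge shows that it maximizes there the part of the objective that does not involve $R$. By strict concavity, the posterior sample converges to $y+\sigma_s(y'-y)$, where

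$$\sigma_s=\arg\max_{0\le\sigma\le1}\Big(\frac{\sigma(G-s)}\lambda-w\,h(\sigma)-w\,h(1-\sigma)\Big),\qquad G=\langle g,y'-y\rangle.$$

The prior sample converges in the same way, with $s$ replaced by $s-wt$. For $i\in J$, we have $\pi_i\to\bar F(s):=\Pr(G>s)$. Taking $C=1$ in Eq. (3) and using lower semicontinuity, the laws of these limits satisfy

$$D_{KL}(\sigma_s\|\sigma_{s-wt})\le M\,\frac wv\,\bar F(s)\,\varphi(e^{vt}).\tag{s.6}$$

**Infinite margin.** If $\delta=\infty$, then $\sigma\mapsto h'(\sigma)-h'(1-\sigma)$ is a bijection from $(0,1)$ onto $\mathbb R$. Thus $\sigma_s$ is a fixed injective function of $G-s$. The left side of Eq. (s.6) equals $D_{KL}(G\|G+wt)>0$ for every $s$. The right side tends to zero as $s\to\infty$, which is a contradiction.

**Finite margin.** Differentiating at $\sigma=0$ shows that $\sigma_s>0$ exactly when $G>s-w\lambda\delta$.

The variable $G$ is a sum of $w$ independent standard logistic variables. Its density is log-concave, so its hazard rate increases to a limit. That limit is $1$, because for $b>0$ the expectation $\mathbb Ee^{bG}$ is finite exactly when $b<1$. Consequently,

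$$\bar F(s-b)/\bar F(s)\to e^b\qquad\text{as }s\to\infty,\text{ for each fixed }b.$$

Apply data processing to the indicator of $\sigma>0$. Its probabilities under the two laws are $q_1=\bar F(s-w\lambda\delta)$ and $p_1=\bar F(s-w\lambda\delta-wt)$. Both tend to zero, and $p_1/q_1\to e^{wt}$. The corresponding Bernoulli KLD is

$$q_1\varphi(p_1/q_1)+o(q_1)=\bar F(s)\big(e^{w\lambda\delta}\varphi(e^{wt})+o(1)\big).$$

Eq. (s.6) now implies

$$e^{w\lambda\delta}\varphi(e^{wt})\le M\,\frac wv\,\varphi(e^{vt}).$$

For $v=w$, this gives $M\ge e^{w\lambda\delta}$. For $v<w$, it fails as $t\to\infty$. ∎

## B Derivations for Specific Structures

### B.1 Proof of Theorem 5

Let $S=\{i:u_i\ge(B^\top\eta(u))_i\}$, which contains $\operatorname{supp}z(u)$. All the maps involved are semialgebraic, and hence Borel. The multipliers are the solutions of

$$(B^\top\eta)_i=u_i-z_i\ \text{ if }z_i>0,\qquad(B^\top\eta)_i\ge u_i\ \text{ if }z_i=0.\tag{s.7}$$

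**Locality.** Suppose that $S=I$. Then $z(u)$ is the maximizer over $\mathcal P_I$, so it is determined by $u_I$. The constraints in Eq. (s.7) with $i\notin I$ are slack at $\eta(u)$. By convexity, $\eta(u)$ is also the least-norm solution of the constraints indexed by $I$, so it too is determined by $u_I$. Call these two vectors $z^\circ$ and $\eta^\circ$.

Every point of the fiber satisfies $u_i<(B^\top\eta^\circ)_i$ for all $i\notin I$. Conversely, if these inequalities hold, then $(z^\circ,\eta^\circ)$ satisfies the optimality conditions. The multiplier $\eta^\circ$ has least norm, since it does so among all solutions of the constraints indexed by $I$. Hence $S=I$.

The fiber is thus a product of half-lines, increasing in $T$, and $S$ is $1$-local. Theorem 2 and data processing give $D_{KL}(q\|p)\le D_{dual}$.

**Size of the selection.** Put $I_0=\operatorname{supp}z(u)$. The vector $\eta(u)$ lies in the span of the columns $B_i$ with $i\in S$. Otherwise, subtracting a small multiple of its orthogonal component would preserve Eq. (s.7) and reduce its norm.

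Choose a minimal $K\subset S\setminus I_0$ such that the columns indexed by $I_0\cup K$ have the same span. Then

$$|K|\le\operatorname{rank}B-\operatorname{rank}B_{I_0}.$$

The multiplier is the unique vector in this span with $(B^\top\eta)_i=u_i-z_i$ for $i\in I_0\cup K$. For each of the finitely many pairs $(I_0,K)$, it is therefore given by a fixed function of $u_{I_0\cup K}$. Any further index $i\in S$ would satisfy $u_i=(B^\top\eta)_i$. This has probability zero, since $u_i$ has a density and is independent of $u_{I_0\cup K}$. Almost surely, then,

$$|S|\le\operatorname{rank}B+|I_0|-\operatorname{rank}B_{I_0}.\tag{s.8}$$

We finish with the divergence calculation used for degrees of freedom in [21]. The map $z(u)$ is the Euclidean projection onto $\mathcal P$, so it is bounded, Lipschitz and piecewise affine. Where its support is $I_0$, it agrees with the projection onto the affine space $\{z:Bz=f,\ z_{I_0^c}=0\}$. Hence

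$$\sum_i\partial_{u_i}z_i=|I_0|-\operatorname{rank}B_{I_0}\quad\text{almost everywhere}.$$

The logarithmic derivative of the Gumbel density is $e^{-g}-1$. Integration by parts gives

$$\mathbb E\sum_i\partial_{u_i}z_i=\lambda\sum_i\mathbb E\big[(1-e^{-g_i})z_i\big]\le\lambda k.$$

Taking expectations in Eq. (s.8) proves the theorem. ∎

### B.2 Proof of Theorem 6

Let $S=\{i:u_i>\max_ju_j-\delta\}$. A nonempty fiber is described by $u_i\le\max_{j\in I}u_j-\delta$ for $i\notin I$, so $S$ is $1$-local. Its record determines the truncated gaps.

To see that Eq. (1) is covered, let $\delta<\infty$ and $z_i>0$. Optimality gives $u_i-u_j\ge h'(z_i)-h'(z_j)>-\delta$ for all $j$. Thus $z$ is the maximizer over the face indexed by $S$, and the truncated gaps determine it. For $\delta=\infty$, shift invariance suffices.

Under the posterior, $i\in S$ exactly when $T_j>T_i\alpha_j/(\beta\alpha_i)$ for all $j\ne i$. Therefore

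$$Q(i\in S,\ T_i\in dt)=\exp\Big(-t-\frac{t(1-\alpha_i)}{\beta\alpha_i}\Big)dt=e^{-t/s_i}dt.$$

So $Q(i\in S)=s_i$, and conditionally on this event $T_i$ is exponential with mean $s_i$.

Rescaling $a$ by $C>0$ does not change the prior. Eq. (5) and Theorem 2 therefore give

$$D_{KL}(q\|p)\le\sum_is_i\Big(Cr\,\Gamma(r)e^{A_i}-1-\log(Cr)-A_i+\gamma(r-1)\Big).$$

The minimum occurs when $Cr\,\Gamma(r)\sum_is_ie^{A_i}=m$, and its value is the right side of Eq. (7).

For $r=1$, normalize $a$ and take $C=1$. The sum becomes $\sum_is_i\varphi(a_i/\alpha_i)$, which is at most $\beta D_{CA}$ because $s_i\le\beta\alpha_i$. ∎

### B.3 Proof of Proposition 9

Under the posterior, $Y$ is a uniform permutation and minimizes $\sum_iY_i\log T_i$. By symmetry under row and column permutations, $\mathbb E[T_i\mid Y]$ takes one value $\mu$ when $Y_i=1$ and one value $\nu$ when $Y_i=0$. Given $T_{-i}$, the event $Y_i=1$ says that $T_i$ is below a finite threshold. Hence $\mu<1$ and $\mathbb E[T_i^2\mid Y_i=1]\le2$. Since $\mathbb ET_i=1$,

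$$\nu-\mu=(1-\mu)\frac N{N-1}.$$

**Second-order expansions.** Under the prior, $T_i$ has rate $e^{\varepsilon c_i}$. The score of $Y$ at $\varepsilon=0$ is

$$\sum_ic_i\big(1-\mathbb E[T_i\mid Y]\big)=(\nu-\mu)\langle c,Y\rangle.$$

For a uniform permutation and a matrix with zero row and column sums, $\operatorname{Var}\langle c,Y\rangle=\|c\|^2/(N-1)$ [22]. The distribution of $Y$ has finitely many smooth positive probabilities, so

$$D_{disc}=\frac{\varepsilon^2\|c\|^2}{2\kappa_N}+o(\varepsilon^2),\qquad\kappa_N=\frac{(N-1)^3}{N^2(1-\mu)^2}.$$

Also $D_{noise}=\varepsilon^2\|c\|^2/2+o(\varepsilon^2)$. The least-norm multiplier respects row and column permutations, so all the $s_i$ are equal. Theorem 5, with $\operatorname{rank}B=2N-1$ and $k=N$, gives $s_i\le(2+\lambda)/N$. Both limits follow, and it remains to show that $\mu\to0$.

**Size of a selected entry.** Construct a permutation greedily, letting each row in turn take its smallest $T_i$ among the unused columns. The chosen entries are exponentials with rates $N,N-1,\dots,1$. Their logarithms have expected sum

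$$-\gamma N-\log N!\le N-N\log N.$$

Optimality of $Y$ and symmetry give $\mathbb E[\log(NT_i)\mid Y_i=1]\le1$.

Given $Y_i=1$, the density of $NT_i$ is at most $1$. The negative part of $\log(NT_i)$ therefore has mean at most $1$, so its positive part has mean at most $2$. Markov's inequality gives

$$\Pr(T_i>N^{-1/2}\mid Y_i=1)\le\frac4{\log N}.$$

By the Cauchy-Schwarz inequality, $\mu\le N^{-1/2}+\sqrt{8/\log N}\to0$. Hence $\kappa_N/N\to1$. ∎
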